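# Failure of stable finite-precision normalizations in the integral simplex on sparse random set partitioning problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The integral simplex using decomposition (ISUD) improves a set partition by solving a linear program whose normalization weights determine whether the direction found is integral. Rosat, Elhallaoui, Soumis and Chakour proved that good weights exist and left open how to find them. We prove an unconditional obstruction on random instances with $m$ rows, a fixed number $k\ge3$ of ones per column, a fixed number of ones per row, and independent uniform costs. Let the weights be bounded positive integers, computed by any rule from the matrix, the costs and the current solution. Suppose that resampling one cost changes them by $o(m)$ in expected $\ell_1$-norm, measured at the worst current solution. Then, with high probability, ISUD without branching saves only a vanishing fraction of its initial cost. If this sensitivity is bounded, the same holds for $o(m)$ iterations helped by $o(m)$ cuts and $o(m)$ bits of arbitrary advice. In contrast, when the number of ones per row is a large constant, with probability close to one there are bounded two-valued weights that remove almost all the cost in one iteration. The main step is to show that only a bounded number of partitions lie close to any one basis.

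**Key Words:** Set partitioning, integral simplex, normalization, stable algorithms, random hypergraphs.

## 1 Introduction

We study the set partitioning problem

$$\min\left\{c^Tx \mid Ax=e,\ x\in\{0,1\}^n\right\},\tag{SPP}$$

where $A$ is an $m\times n$ binary matrix and $e$ is the all-ones vector. A *partition* is the support of a feasible solution. Column $j$ of $A$ is written $A_j$, and $c(S)=\sum_{j\in S}c_j$, with the same convention for other vectors. Entropy, in natural logarithms, is denoted $H$, and $h$ is the binary entropy function. An event holds *with high probability* (w.h.p.) if its probability tends to one as $m\to\infty$.

### 1.1 Normalization weights and stable algorithms

Every edge of the integer hull of SPP is an edge of its linear relaxation [2], so an optimum can be reached through adjacent integer vertices [3]. The ISUD algorithm of Zaghrouti et al. [4] looks for the next vertex by minimizing the cost over a section $w^Td=1$ of the cone of feasible directions. If the optimal direction is fractional, it must branch, cut, change $w$, or stop.

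Rosat et al. [1, Theorem 10] showed that a suitable $w$ makes every direction integral until an optimum is reached. Their weights are built from a known path to the optimum. They also tested four weight vectors based on column statistics, and proposed updating the weights during the run, an idea developed in [5]. Learned objectives for linear solvers [6] serve a similar purpose. The underlying question is whether good weights can be predicted from the data. NP-hardness says nothing about typical costs, or about a rule trained without limit on one matrix.

For random problems, unconditional lower bounds are known against *stable* algorithms, whose output changes little when the input changes little [7, 8]. They use gaps between solutions, and Gong et al. [9] treat isolated solutions in particular. These arguments need the final output to be stable, including any rounding step [8, Remark 1.2]. Li and Schramm [10] showed that such gaps also occur in easy problems, and suggested seeking lower bounds against unstable methods such as linear programming.

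That is the difficulty here. An arbitrarily small change in $w$ can move the optimal direction from one partition to a distant one. Moreover, no argument based only on distances between partitions can succeed: if ISUD optimized over the convex hull of the integral directions, constant weights would lead it to the optimum. A proof must use the weakness of the relaxation itself.

### 1.2 Contributions

In Section 2, we define sparse random instances in which each partition has $q$ columns and the initial one costs about $q/2$. A *normalization scheme* for these instances has three parameters:

- its *sensitivity* $L$, the expected change in the weights when one cost is resampled;
- its *resolution* $W$, which bounds the size and precision of the weights;
- its *budget* $b$, which bounds the numbers of iterations, cuts and bits of advice.

Its computing power is unlimited. Our main result (Theorem 8 and Corollary 9) is that, for a constant $C$ depending only on the row and column sums, a scheme with

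$$W^C(1+L)\,b=o(m)$$

w.h.p. reaches no partition cheaper than $(1/2-o(1))q$. Without branching, cuts or advice, the condition $W^{C+1}(1+L)=o(m)$ gives the same conclusion for any number of iterations. To our knowledge, this is the first such bound for an arbitrary stable rule followed by an exact linear programming solver.

Section 3 applies the result, for fixed $W$, to the weights of [1], to local, monotone and polynomial rules, and to dynamic updates with limited feedback. Section 4 shows that the dependence on $L$ and on $b$ is sharp when the row sums are large: bounded two-valued weights then reach a very cheap partition in one iteration. Section 5 states the limits of the results.

## 2 Normalization schemes: Generic framework

### 2.1 Random instances and the augmentation problem

Fix $k\ge3$ and $D\ge1$, and let $q\to\infty$. The $m=kq$ rows form $k$ *periods* of $q$ rows each. Every row has $D+1$ *slots*, numbered $0,\dots,D$. The $n=(D+1)q$ columns are split into a set $P^0$ of size $q$ and a set $Z^0$ of size $Dq$.

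In each period, a uniformly random bijection places $P^0$ in the slots numbered $0$, and another places $Z^0$ in the remaining slots. All these bijections are independent. A column covers the $k$ rows in which it is placed, so it represents a duty with one task per period. The set $P^0$ is a partition, and it is the initial solution. The costs are independent, uniform on $[0,1]$, and independent of $A$.

Let $P$ be the current partition and $Z$ its complement. For $j\in Z$, let $p(j)\in P$ be the column covering the same first-period row as $j$, and set

$$\bar A_j=A_j-A_{p(j)},\qquad \bar c_j=c_j-c_{p(j)}.$$

The reduced augmentation problem of [1] is

$$\min\left\{\bar c^Td\mid \bar Ad=0,\ w^Td=1,\ d\in\mathbb R^Z_{+}\right\}.\tag{R-MNA}$$

Its *integral directions* are the vectors $\mathbf 1_S/w(S)$, where $S=M\setminus P$ for a partition $M\ne P$. This direction leads to $M$, and $\bar c(S)=c(M)-c(P)$. If the vectors $\bar A_j$, $j\in B$, are linearly independent, then so are the columns $A_j$, $j\in P\cup B$.

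For $k=2$, the matrix would be totally unimodular, and every normalization would lead ISUD to an optimum.

### 2.2 Schemes and sensitivity

**Definition 1** Let $b\ge1$ and $W\ge2$ be integers. A *state* is a triple $s=(P,t,u)$, where $P$ is a partition, $t\in\{1,\dots,b\}$ is an iteration number, and $u\in\{0,1\}^b$ is an advice string. A *scheme* of budget $b$ and resolution $W$ specifies for each state:

- a set of variables fixed to zero, and a system $Gd\ge0$ of at most $b$ cuts, neither depending on $c$;
- a measurable map $c\mapsto w^s(c)\in[1,W]^Z$ that takes at most $W^n$ values.

The *program of $s$* is R-MNA at $P$ with these fixings, cuts and weights. A partition $M$ is *reachable* for $c$ if there are a string $u$ and partitions $P^0,P^1,\dots,P^T=M$, with $0\le T\le b$, satisfying the following condition. For each $t\ge1$, the direction from $P^{t-1}$ to $P^t$ has negative cost and is optimal in the program of $(P^{t-1},t,u)$.

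A scheme may depend on $A$ in any way. The advice, which can select fixings and cuts, may be chosen with full knowledge of $c$. So may the tie-breaking. The resolution condition holds for weights in $\{1,\dots,W\}$ computed from the exact costs. It also holds for real weights in $[1,W]$ computed from costs rounded to $W$ levels.

**Definition 2** Let $c^{(j)}$ be obtained from $c$ by resampling $c_j$. The *sensitivity* of a scheme is

$$L=\frac1n\sum_{j=1}^n\mathbb E\,\max_s\big\|w^s(c)-w^s(c^{(j)})\big\|_1 .$$

Let $c^\varepsilon$ be obtained by resampling each cost independently with probability $\varepsilon$. We use the metric

$$\operatorname{dist}(c,c')=\|c-c'\|_1+\max_s\|w^s(c)-w^s(c')\|_1 .$$

Every scheme has $L\le Wn$. Resampling the coordinates one at a time gives

$$\mathbb E\operatorname{dist}(c,c^\varepsilon)\le\varepsilon n(1+L).\tag{1}$$

### 2.3 Geometric structure of the partitions

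All constants in this subsection depend only on $k$ and $D$. We begin with a standard first-moment estimate. Villani and Yang [11] prove a similar isolation property in a related model.

**Lemma 1** *There is $\delta>0$ such that, w.h.p., any two distinct partitions satisfy $|M\setminus M'|\ge\delta q$.*

**Proof.** The sets $M\setminus M'$ and $M'\setminus M$ have a common size $r$ and cover the same rows. Fix two disjoint sets of $r\le q/4$ columns. In one period, there are at most $q^rr!$ suitable assignments of rows to these columns, each of probability at most $(2/q)^{2r}$. The expected number of such pairs of sets is therefore at most

$$\binom nr^2\Big(\frac{4r}q\Big)^{kr}\le\Big[\mathrm e^2(D+1)^24^k\,(r/q)^{k-2}\Big]^r .$$

With $1/\delta=2\mathrm e^2(D+1)^24^k$, the sum over $1\le r\le\delta q$ is $O(1/q)$. □

A *labeling* $\ell$ gives each column a label from a finite set $\Sigma$, with no label used on both $P^0$ and $Z^0$. A *class* is the set of columns with a given label. The *pattern* of a row consists of its period and the ordered list of labels in its slots. Let $N_j=q$ for $j\in P^0$ and $N_j=Dq$ otherwise, and define

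$$H_{\rm col}=\sum_j\ln\frac{N_j}{|\text{class of }j|},\qquad H_{\rm row}=\sum_v\ln\frac q{|\{\text{rows with the pattern of }v\}|},$$

$$\Phi(\ell)=H_{\rm row}-(k-1)H_{\rm col}.$$

The next lemma adapts a known entropy inequality for random regular graphs [12, 13].

**Lemma 2** *For fixed $\Sigma$, w.h.p. every labeling satisfies $\Phi(\ell)\ge-q$.*

**Proof.** Prescribe the number of columns of each label in $P^0$ and in $Z^0$, and the number of rows of each pattern. There are $q^{O(1)}$ prescriptions, and each determines $\Phi$. The number $N$ of labelings with the prescribed label counts is a product of two multinomial coefficients, so $N\ge q^{-O(1)}\exp(H_{\rm col})$.

For a fixed labeling, each period independently receives a uniformly random one of the $N$ arrangements of these labels in its slots. At most $\exp(H_{\rm row})$ of the $N^k$ joint arrangements have the prescribed pattern counts. The expected number of labelings meeting the prescription is thus at most

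$$N^{1-k}\exp(H_{\rm row})\le q^{O(1)}\exp(\Phi).$$

Sum over the prescriptions with $\Phi<-q$. □

Linear independence enters as follows. If the columns in $B$ are independent, they contain a nonsingular square submatrix of order $|B|$. A nonzero term of its determinant assigns to each $j\in B$ a row that it covers, with distinct columns receiving distinct rows. Let $\alpha(j)\in\{1,\dots,k\}$ be the period of that row, and set $\alpha(j)=0$ for $j\notin B$.

**Lemma 3** *Let $\ell$ be a labeling for which $\alpha$ is constant on each class. Let $M$ be a partition with $|M\setminus B|\le\eta q$, where $\eta\le1/2$. Write $x_j$ for the fraction of the class of $j$ that lies in $M$, and let $V=\sum_jx_j(1-x_j)$. If $\ell'$ refines $\ell$ by also recording membership in $M$, then*

$$\Phi(\ell)-\Phi(\ell')\ \ge\ \frac{(k-2)V}{(D+1)^2}-n\,h(\eta).$$

**Proof.** In each row, exactly one slot holds a column of $M$. Let $y_v$ be the empirical distribution of that slot among the rows with the same $\ell$-pattern as $v$. For a column $j$ covering $v$, let $y_{vj}$ be the probability that $y_v$ gives to the slot of $j$. The chain rule gives

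$$\Phi(\ell)-\Phi(\ell')=(k-1)\sum_jh(x_j)-\sum_vH(y_v).\tag{2}$$

Fix a class and a period, and let $v(j)$ be the row of $j$ in that period. Grouping rows by pattern shows that the sum of $y_{v(j)j}$ over the class equals the number of its columns in $M$. Hence $y_{v(j)j}$ averages to $x_j$ over the class. Put $\nu(t)=t(1-t)$. Since $h(t)+2t^2$ is concave, sums over the class satisfy

$$\sum h(x_j)\ge\sum\big[h(y_{v(j)j})+2(y_{v(j)j}-x_j)^2\big],\tag{3}$$

$$\sum\nu(x_j)=\sum\big[\nu(y_{v(j)j})+(y_{v(j)j}-x_j)^2\big].\tag{4}$$

Call an incidence $(v,j)$ *free* unless $v$ is the row assigned to $j$. Whether it is free depends only on the class of $j$ and the period of $v$. Each row has at most one incidence that is not free. Columns in $B$ have $k-1$ free incidences, and the others have $k$. Define

$$E=\sum_{(v,j)\text{ free}}(y_{vj}-x_j)^2,\qquad I_v=\sum_{j:\,(v,j)\text{ free}}h(y_{vj})-H(y_v).$$

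We have $\sum_{j\notin B}x_j=|M\setminus B|\le\eta q$, so concavity gives $\sum_{j\notin B}h(x_j)\le nh(\eta)$. By (2) and (3),

$$\Phi(\ell)-\Phi(\ell')\ge2E+\sum_vI_v-nh(\eta).\tag{5}$$

Draw a slot from $y_v$ and consider the indicators of the free slots. They determine the slot drawn. Therefore $I_v$ is the relative entropy of their joint law with respect to the product of their marginals. Two indicators are never both one under the joint law, while this has probability $y_{vi}y_{vj}$ under the product law. Hence

$$I_v\ge-\ln(1-y_{vi}y_{vj})\ge y_{vi}y_{vj}$$

for distinct $i,j$ free at $v$. If $Q_v$ is the sum of these products over ordered pairs, then $I_v\ge Q_v/(D+1)^2$.

The entries of $y_v$ sum to one, so

$$Q_v=\sum_{j:\,(v,j)\text{ free}}\nu(y_{vj})-\sum_{j:\,(v,j)\text{ not free}}\nu(y_{vj}).$$

Sum over $v$ and apply (4). The first terms total at least $(k-1)V-E$, and the second total at most $V$. Thus $\sum_vQ_v\ge(k-2)V-E$. Substitution in (5) completes the proof. □

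**Proposition 4** *There are constants $\eta>0$ and $K$ such that the following holds w.h.p. For every set $B$ of linearly independent columns, at most $K$ partitions $M$ satisfy $|M\setminus B|\le\eta q$.*

**Proof.** Let $\kappa=\delta/(4(D+1)^2)$. Choose $\eta\in(0,1/2]$ with $(D+1)h(\eta)\le\kappa$, and an integer $r$ with

$$r\kappa>1+k(D+1)\ln(2k+2).$$

Assume the conclusions of Lemmas 1 and 2, the latter for $|\Sigma|=(2k+2)2^r$.

Given $B$, label each column by $\alpha(j)$ and by its membership in $P^0$. Initially $\Phi\le kq(D+1)\ln(2k+2)$. While some partition with $|M\setminus B|\le\eta q$ has $V\ge\delta q/2$, refine the labeling by that partition. By Lemma 3, each refinement lowers $\Phi$ by at least $\kappa q$. By Lemma 2, the process stops after fewer than $r$ refinements.

For the final labeling, each partition under consideration has $V<\delta q/2$. Its symmetric difference with the set $\{j\mid x_j>1/2\}$, which is a union of classes, has size

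$$\sum_j\min(x_j,1-x_j)\le2V<\delta q.$$

By Lemma 1, two distinct partitions cannot both be this close to the same set. There are at most $K=2^{|\Sigma|}$ unions of classes. □

We call $A$ *typical* if it satisfies the conclusions of Lemma 1 and Proposition 4. For the rest of Section 2 and in Section 3, $A$ is a fixed typical matrix.

### 2.4 Normalization and integrality

We now show that the columns of small reduced cost almost form an independent set. The method of conditioning on the tight constraints comes from Dyer, Frieze and McDiarmid [14].

**Lemma 5** *Fix a polyhedron $Y$, a vector $f$, and at most $n$ vectors $a_j$. Let the numbers $\beta_j$ be independent, each uniform on an interval of length one. Suppose that*

$$\max\{f^Ty\mid y\in Y,\ a_j^Ty\le\beta_j\text{ for all }j\}$$

*always has an optimal solution. Let $y$ be the one of least Euclidean norm, and put $r_j=\beta_j-a_j^Ty$. Almost surely, the vectors $a_j$ with $r_j=0$ are linearly independent. Moreover, for $0<\rho<1$ and $t>0$,*

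$$\Pr\big[\,|\{j\mid0<r_j\le\rho^2\}|\ge2t\,\big]\le2^{n+1}\rho^t.$$

**Proof.** If a dependent set of constraints is tight, then $\beta$ satisfies a fixed nontrivial linear equation. This has probability zero.

For an index set $B$, let $y_B$ be the least-norm optimum, when it exists, of the problem that keeps only $Y$ and the constraints in $B$. It depends only on $\beta_B$. The tight set of $y$ equals $B$ exactly when $y_B$ exists, is tight on all of $B$, and satisfies the other constraints strictly. In that case $y=y_B$. Indeed, by convexity, dropping slack constraints does not change the least-norm optimum. Conversely, a least-norm optimum of a relaxation remains one if it satisfies the omitted constraints.

Condition on the tight set being $B$ and on $\beta_B$. The remaining $\beta_j$ are independent, each uniform on the part of its interval above $a_j^Ty_B$. If that part has length at least $\rho$, then $r_j\le\rho^2$ has conditional probability at most $\rho$. The probability that this occurs for $t$ or more such indices is at most $2^n\rho^t$.

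For every other $j\notin B$, the value $\beta_j$ is within $\rho$ of the top of its interval. Unconditionally, the probability that $t$ or more indices have this property is also at most $2^n\rho^t$. □

Fix a scheme with $b+1\le\eta q/3$, and set

$$\rho=(64W)^{-6(D+1)/\eta},\qquad\tau=\rho^2 .$$

Whether the program of a state is feasible does not depend on $c$ or $w$. When feasible, it is bounded. Its dual maximizes $z$ over $(\pi,z,\mu)$, subject to $\mu\ge0$ and

$$r_j=\bar c_j-\pi^T\bar A_j-zw_j-\mu^TG_j\ge0\tag{6}$$

for each variable $j$ not fixed to zero.

Call $c$ *regular* if, for every feasible state and each of its possible weight vectors, the least-norm dual optimum has two properties:

- the vectors $(\bar A_j,w_j,G_j)$ with $r_j=0$ are linearly independent;
- at most $\eta q/3$ indices satisfy $0<r_j\le\tau$.

For a fixed state and a fixed weight vector, condition on the costs in $P$ and apply Lemma 5 with $t=\eta q/6$. There are at most $2^nb2^b\le8^n$ states, so

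$$\Pr[c\text{ is not regular}]\le8^nW^n2^{n+1}(64W)^{-n}\le2^{-n}.\tag{7}$$

Choose $C=C(k,D)\ge\max\{1/\eta,\ln(2K+2)\}$ so large that $2m/W^C\le\tau\eta q/3$ for all $W\ge2$.

**Proposition 6** *Fix a state and a cost vector $c^\circ$. Let $c$ range over the regular vectors with $\operatorname{dist}(c,c^\circ)\le m/W^C$. Altogether, the optimal integral directions of negative cost in the program of that state lead to at most $K$ partitions.*

**Proof.** For each partition obtained, choose one cost vector that yields it. Among these finitely many vectors, let $c$ have the largest optimal value $z$. Let $w$ be its weights and $r$ its slacks in (6).

Deleting $b+1$ coordinates lowers rank by at most $b+1$. So, by removing at most $b+1$ indices from $\{j\mid r_j=0\}$, we obtain a set $B$ for which the vectors $\bar A_j$ are independent. The columns in $P\cup B$ are then independent.

Let $M$ be any of the partitions, with chosen costs $c'$, weights $w'$ and optimal value $z'\le z$. Put $S=M\setminus P$. Then $\bar c'(S)=z'w'(S)$. Also $|z'|\le1$, since $|\bar c'_j|\le1\le w'_j$. The direction to $M$ satisfies $\bar A\mathbf 1_S=0$ and $G\mathbf 1_S\ge0$, so

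$$\begin{aligned}r(S)&\le\bar c(S)-zw(S)\le\bar c(S)-z'w(S)\\&=\bar c(S)-\bar c'(S)+z'\big(w'(S)-w(S)\big)\\&\le\operatorname{dist}(c,c')\le\tau\eta q/3.\end{aligned}$$

Thus at most $\eta q/3$ columns of $S$ have $r_j>\tau$. At most $\eta q/3$ have $0<r_j\le\tau$, and at most $b+1\le\eta q/3$ have $r_j=0$ without belonging to $B$. Hence $|M\setminus(P\cup B)|\le\eta q$, and Proposition 4 applies. □

### 2.5 Lower bound on the cost reached

By Proposition 6, the linear program can jump between only a few partitions in each neighborhood of costs. The next lemma shows that finding cheap partitions requires exponentially many. It is a small-set expansion estimate (see [15]), proved by Schur's test.

**Lemma 7** *Let $0<\gamma\le1/2$ and $0<\varepsilon\le1$. Let $F$ be a measurable partial map from cost vectors to partitions such that $c(F(c))\le(1/2-\gamma)q$ wherever it is defined. Put $p_M(c^\circ)=\Pr[F(c)=M\mid c^\varepsilon=c^\circ]$. Then*

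$$\mathbb E\sum_Mp_M(c^\varepsilon)^2\le\exp(-\gamma^2\varepsilon q).$$

**Proof.** The left side is $\sum_M\Pr[F(c)=F(c')=M]$, where $c$ and $c'$ are conditionally independent copies given $c^\varepsilon$. This pair is exchangeable. The vector $c'$ is distributed as $c$ with each coordinate resampled with probability $\varepsilon'=1-(1-\varepsilon)^2\ge\varepsilon$.

Let $\psi(t)=1/(1+\gamma(2t-1))$. Its mean on $[0,1]$ is $\bar\psi=1+\gamma^2/3+\gamma^4/5+\dots\le1+\gamma^2$. Fix $M$ and put $\varphi(c)=\prod_{j\in M}\psi(c_j)$. Exchangeability and the inequality $t+1/t\ge2$ give

$$\Pr[F(c)=F(c')=M]\le\mathbb E\Big[\mathbf 1_{F(c)=M}\,\frac{\varphi(c')}{\varphi(c)}\Big].$$

If $F(c)=M$, then $\sum_{j\in M}1/\psi(c_j)\le(1-2\gamma^2)q$. Therefore

$$\begin{aligned}\mathbb E\Big[\frac{\varphi(c')}{\varphi(c)}\,\Big|\,c\Big]&=\prod_{j\in M}\Big(1-\varepsilon'+\frac{\varepsilon'\bar\psi}{\psi(c_j)}\Big)\\&\le\exp\Big(\varepsilon'q\big[(1+\gamma^2)(1-2\gamma^2)-1\big]\Big)\le\exp(-\gamma^2\varepsilon q).\end{aligned}$$

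Sum over $M$. □

**Theorem 8** *Let $k\ge3$ and $D\ge1$, and let $A$ be typical, which holds w.h.p. For every scheme of budget $b$ and resolution $W$, every $0<\gamma\le1/2$ and every $0<\varepsilon\le1$, the probability that some reachable partition costs at most $(1/2-\gamma)q$ is at most*

$$\Pr\big[\operatorname{dist}(c,c^\varepsilon)>m/W^C\big]+\exp\big(Cb-\gamma^2\varepsilon q/2\big)+2^{-n}.\tag{8}$$

**Proof.** If $b+1>\eta q/3$, then $Cb\ge q/6$ and (8) exceeds one. We may therefore assume $b+1\le\eta q/3$.

For each $c^\circ$, let $\mathcal L(c^\circ)$ contain all partitions reachable for some regular $c$ with $\operatorname{dist}(c,c^\circ)\le m/W^C$. There are $2^b$ advice strings. By Proposition 6, at each iteration a run either stops or moves to one of at most $K$ partitions determined by the state and $c^\circ$. Hence $|\mathcal L(c^\circ)|\le(2K+2)^b\le\exp(Cb)$.

Let $F(c)$ be the first reachable partition of cost at most $(1/2-\gamma)q$ in a fixed order, if there is one. Let $\mathcal E$ be the event that $F(c)$ is defined, $c$ is regular, and $\operatorname{dist}(c,c^\varepsilon)\le m/W^C$. By the Cauchy–Schwarz inequality,

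$$\Pr[\mathcal E\mid c^\varepsilon=c^\circ]\le\sum_{M\in\mathcal L(c^\circ)}p_M(c^\circ)\le\exp(Cb/2)\Big(\sum_Mp_M(c^\circ)^2\Big)^{1/2}.$$

Jensen's inequality and Lemma 7 bound $\Pr[\mathcal E]$ by the middle term of (8). The other two terms cover the remaining cases, by (7). □

A *plain rule* uses no advice, fixings or cuts and has no iteration limit. Its weights may depend on the costs, the current partition and the iteration number. Its resolution and sensitivity are defined as before, with the supremum taken over all its states.

**Corollary 9** *For typical matrices, the following statements hold.*

*(i) If $W^C(1+L)b=o(m)$, then w.h.p. every reachable partition costs at least $(1/2-o(1))q$.*

*(ii) If a plain rule satisfies $W^{C+1}(1+L)=o(m)$, then the same holds for its entire run.*

*(iii) Fix $W$, $\Lambda$ and $\gamma\in(0,1/2]$. Suppose that changing one cost never changes any $w^s$ by more than $\Lambda$ in $\ell_1$-norm. There is $\kappa>0$ such that, for large $m$ and $b\le\kappa m$, a partition of cost at most $(1/2-\gamma)q$ is reachable with probability at most $\exp(-\kappa m)$.*

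**Proof.** (i) Let $\theta=W^C(1+L)b/m$, and take $\varepsilon=b/(q\sqrt\theta)\le k\sqrt\theta$ and $\gamma=\theta^{1/8}$. By (1) and Markov's inequality, the first term of (8) is at most $(D+1)\sqrt\theta$. The second is $\exp(b(C-\theta^{-1/4}/2))$. Both tend to zero.

(ii) Fix $\gamma$, and suppose that the run visits a partition $M$ of cost at most $(1/2-\gamma)q$. At an earlier partition $P$, let $g=c(P)-c(M)$. The direction to $M$ has normalized cost at most $-g/(Wq)$. The direction chosen is at least as good, and its entering set has weight at least $\delta q$ by Lemma 1. So the iteration reduces $g$ by at least $\delta g/W$.

Initially $g\le q$. The cost therefore falls to at most $(1/2-\gamma/2)q$ within $b=\lceil(W/\delta)\ln(2/\gamma)\rceil$ iterations. By (i), this has probability $o(1)$.

(iii) Take $\varepsilon=m/(2n(1+\Lambda)W^C)$, a constant in $(0,1]$. Except with probability $\exp(-\varepsilon n/3)$, at most $2\varepsilon n$ costs are resampled, and then $\operatorname{dist}(c,c^\varepsilon)\le m/W^C$. For small $\kappa$, all terms of (8) are exponentially small. □

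## 3 Specific normalization constraints

### 3.1 Column statistics, local rules, monotone rules and polynomials

Two columns are *adjacent* if they share a row. We call a rule *static* if it computes one vector $w(c)$ for all $n$ columns and uses its restriction to $Z$ at each iteration.

**Proposition 10** *Fix $W$. The conclusion of Corollary 9(ii) holds for each of the following plain rules with weights in $\{1,\dots,W\}$:*

*(a) rules that do not read the costs;*

*(b) rules in which each weight depends on $c$ only through the costs of columns within distance $r$, where $(kD)^r=o(m)$;*

*(c) static rules in which each weight is monotone in each cost, in a direction that may depend on the weight and the cost considered;*

*(d) static rules in which $w_i$ is $\lfloor f_i(c)+U_i\rfloor$ truncated to $[1,W]$. Here $f$ is a polynomial map of degree $o(m)$ with $\mathbb E\|f\|_2^2=O(m)$, and the $U_i$ are independent uniform offsets in $[0,1]$.*

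**Proof.** It suffices to check that $L=o(m)$. In (a), $L=0$. In (b), one cost affects at most $2(kD)^r$ weights, so $L\le2W(kD)^r$.

For (c), let $g$ be the indicator of $w_i\ge t$. With the other costs fixed, $g$ is the indicator of an initial or final interval of values of $c_j$, of some length $a$. Resampling $c_j$ changes $g$ with probability $2a(1-a)$. The conditional mean of $g\cdot(c_j-1/2)$ is $\pm a(1-a)/2$, with a sign independent of the other costs. Hence

$$\sum_j\Pr[g(c)\ne g(c^{(j)})]=4\sum_j\big|\mathbb E[g\cdot(c_j-1/2)]\big|\le2\sqrt n,$$

by the Cauchy–Schwarz and Bessel inequalities. Summing over $i$ and $t$ gives $L\le2W\sqrt n$.

For (d), let $\Delta$ be the degree. The orthogonal decomposition on a product space [15, Chapter 8] gives

$$\sum_j\mathbb E\|f(c)-f(c^{(j)})\|_2^2\le2\Delta\,\mathbb E\|f\|_2^2.$$

Since $\mathbb E|\lfloor a+U_i\rfloor-\lfloor a'+U_i\rfloor|=|a-a'|$, the mean of $L$ over the offsets is $O(\sqrt{\Delta m})$. Thus $L=o(m)$ w.h.p. over the offsets. □

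Case (a) includes the four normalizations tested in [1]. On these instances, MIMA, MMA and NORM have the constant reduced weights $1$, $2$ and $k$. DEG uses the number of nonzero entries of $\bar A_j$, which is at most $2k$ and is positive for large $q$ by Lemma 1. Case (b) includes message-passing networks with outputs in $\{1,\dots,W\}$ and depth up to $0.99\ln m/\ln(kD)$, however they were trained on $A$.

### 3.2 Dynamic updates, branching and cuts

Suppose that, after a fractional direction, a procedure selects an action from a list of polynomial size that does not depend on $c$. The action may fix a column, branch on a pair of rows, add a cut, or penalize the columns covering a given row. Each selection takes $O(\log m)$ bits to record, however it was computed.

Consider a base rule with bounded $W$ and $\Lambda$, as in Corollary 9(iii), and additive penalties that keep the weights bounded. For a small enough $\kappa'>0$, allow $\kappa'm$ iterations and $\kappa'm/\log m$ such actions. The probability of saving a prescribed constant fraction of the cost is then exponentially small.

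Only actions in force when an integral step is taken need to be recorded. The bound therefore covers branching trees of any size, provided the successful nodes have total depth at most $\kappa'm/\log m$. It also covers the best of $2^{\kappa'm}$ base rules with the same $W$ and $\Lambda$, which extends the best-of-four strategy of [1].

### 3.3 Modified objectives

The argument also applies when a predicted vector is added to the objective of the ordinary relaxation.

**Proposition 11** *Let $A$ be typical. Let $f:[0,1]^n\to\mathbb R^n$ be measurable, take at most $W^n$ values, and have sensitivity $L$, with $W^C(1+L)=o(m)$. Then, w.h.p., every integer optimal solution of*

$$\min\{(c+f(c))^Tx\mid Ax=e,\ x\ge0\}$$

*satisfies $c^Tx\ge(1/2-o(1))q$.*

**Proof.** Define the distance with $f$ in place of $w^s$. Apply Lemma 5 to the dual constraints $\pi^TA_j\le c_j+f_j$, for each value of $f$. This gives (7), and the tight columns are now independent in $A$ itself.

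As in Proposition 6, choose among the nearby regular vectors one for each partition obtained, and let $c$ be the one with the largest optimal value $z$. If $M$ is optimal for another chosen vector $c'$, then

$$r(M)=(c+f(c))(M)-z\le(c+f(c))(M)-(c'+f(c'))(M)\le\tau\eta q/3 .$$

So $M$ has at most $2\eta q/3$ columns outside the tight set, and at most $K$ partitions occur. The proof of Theorem 8 now gives (8) with $b=1$. The choices in Corollary 9(i) finish the proof. □

## 4 A normalization that succeeds

We show that cheap partitions exist for large $D$, and that weights of bounded resolution find one. The first lemma is a second-moment computation of the kind used in [16].

**Lemma 12** *Fix $k\ge3$ and $\gamma>0$. For all large $D$, and then all large $q$, the set $Z^0$ contains at least $(D/\mathrm e^k)^q$ partitions with probability at least $1-\gamma/2$.*

**Proof.** Let $X$ count these partitions. A given $q$-subset of $Z^0$ covers one period with probability $p=D^q/\binom{Dq}q\ge\mathrm e^{-q}$. Hence $\mathbb EX=D^qp^{k-1}\ge(D/\mathrm e^{k-1})^q$.

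Given that one subset covers a period, a second one sharing $i$ columns with it does so with probability

$$pR_i=(D-1)^{q-i}\Big/\binom{(D-1)q}{q-i},$$

which defines $R_i$. Let $a_i$ be the probability that two random $q$-subsets share $i$ columns. Then $a_iR_i=\binom qi(D-1)^{q-i}/D^q$. It follows that $\min_iR_i\le1$ and

$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\sum_ia_iR_i^k=\mathbb E R_I^{k-1},\qquad I\sim\operatorname{Bin}(q,1/D).$$

We have

$$\frac{R_{i+1}}{R_i}=\frac{(D-2)q+i+1}{(D-1)(q-i)},$$

where the numerator exceeds the denominator by $Di+1-q$. So $R_i$ is minimized within distance one of $q/D$. For $D\ge4$ and $i<q/2$, the logarithm of this ratio has absolute value at most $4(|i-q/D|+1)/q$. Summing from the minimizer gives

$$\ln R_i\le16(|i-q/D|+2)^2/q$$

for $i\le q/2$. For $i>q/2$, the same bound follows from $R_i\le1/p\le\mathrm e^q$.

Put $Y=(I-q/D)^2/q$. Hoeffding's inequality [17, Theorem 1], in its form depending on the mean, gives $\Pr[Y\ge y]\le2(D-1)^{-y}$. For $\ln(D-1)>32k$, we obtain

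$$\mathbb ER_I^{k-1}\le\mathrm e^{128k/q}\,\mathbb E\,\mathrm e^{32kY}\le\mathrm e^{128k/q}\Big(1+\frac{64k}{\ln(D-1)-32k}\Big).$$

This is arbitrarily close to one for large $D$ and $q$. By Chebyshev's inequality, $X\ge\mathbb EX/2$ with the required probability. □

The next proof uses the encoding argument of [18, 19].

**Lemma 13** *Fix $k$ and $0<\gamma<1$, and let $D$ be large. Any fixed family $\mathcal F$ of at least $(D/\mathrm e^k)^q$ subsets of $Z^0$ of size $q$ w.h.p. has a member of cost at most $\gamma q$.*

**Proof.** Let $\theta=\gamma/2$ and $V=\{j\in Z^0\mid c_j\le\theta\}$. Call $V$ *bad* if $|M\setminus V|>\theta q$ for all $M\in\mathcal F$. If it is not bad, some member costs at most $2\theta q$.

For each set $U$ containing a member of $\mathcal F$, fix one such member $M_U$. Given a bad $V$ and $M\in\mathcal F$, put $U=V\cup M$. Then $M_U\setminus V\subseteq M$, so $|M\cap M_U|>\theta q$. Given $U$, the number of choices for $M$ is therefore at most

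$$2^q\sum_{i\le(1-\theta)q}\binom{Dq}i\le(2\mathrm eD^{1-\theta})^q .$$

There are then at most $2^q$ choices for $V$. As an outcome of the random set, each has probability at most $\theta^{-q}$ times that of $U$. Summing over $U$ gives $|\mathcal F|\Pr[V\text{ is bad}]\le(4\mathrm eD^{1-\theta}/\theta)^q$. Thus

$$\Pr[V\text{ is bad}]\le\big(4\mathrm e^{k+1}/(\theta D^\theta)\big)^q,$$

which tends to zero for large $D$. □

**Theorem 14** *For each $k\ge3$, there is an integer $W_0$ with the following property. Let $0<\gamma\le1/5$, let $D$ be large enough in terms of $k$ and $\gamma$, and let $q$ be large. With probability at least $1-\gamma$ over $A$ and $c$, there are weights in $\{1,W_0\}$ for which R-MNA at $P^0$ has a unique optimal direction. This direction is integral and leads to a partition of cost at most $\gamma q$.*

**Proof.** Use Lemmas 12 and 13 to choose a partition $M\subseteq Z^0$ with $c(M)\le\gamma q$, without looking at the placement of $P^0$. Form a bipartite multigraph on $P^0\cup M$ in which each row joins the two columns covering it. It is a union of $k$ independent uniform perfect matchings.

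We first check that it expands, by Pinsker's argument [20]. Let $\beta>0$ be small, $1\le r\le q/2$ and $s=\lfloor(1+\beta)r\rfloor$. The probability that some $r$ vertices on a given side have at most $s$ neighbors is at most

$$\binom qr\binom qs\left(\frac{\binom sr}{\binom qr}\right)^3=\frac{\binom{q-r}{s-r}\binom sr^2}{\binom qr}\le\Big[(4\mathrm e^3/\beta^3)^\beta(r/q)^{1-\beta}\Big]^r .$$

For a small absolute constant $\beta$, the bracket is at most $3/4$, and the sum over $r$ tends to zero.

Now take $X$ and $Y$ on opposite sides, with $|X|\le|Y|$ and $|X|+|Y|\le q$. W.h.p., for all such sets, the number of edges leaving $X\cup Y$ is at least

$$\max\{|Y|-|X|,\ (1+\beta)|X|-|Y|\}\ge\chi\,(|X|+|Y|),\qquad\chi=\beta/5 .$$

The inequality follows by averaging the two terms with weights $2+\beta$ and $2$.

Put $\lambda=(c(P^0)-c(M))/q$. W.h.p., $1/4\le\lambda\le1$. Give each $j\in P^0$ a supply $c_j$ and each $j\in M$ a demand $c_j+\lambda$. These balance, and each is at most $2$. By expansion and the max-flow min-cut theorem, they can be met by a signed flow $\pi$ with $|\pi_v|\le2/\chi$ on every edge. Thus $\pi^TA_j=c_j$ on $P^0$ and $\pi^TA_j=c_j+\lambda$ on $M$.

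Take an integer $W_0>8k/\chi$. Set $w_j=1$ on $M$ and $w_j=W_0$ on $Z^0\setminus M$. Every feasible $d$ satisfies

$$\bar c^Td+\lambda=\sum_{j\in Z^0}\big(c_j+\lambda w_j-\pi^TA_j\big)d_j .$$

The coefficients vanish on $M$ and are positive elsewhere. The optimal directions are therefore exactly the feasible ones supported on $M$. Since the multigraph is connected, the only such direction is $\mathbf 1_M/q$. □

These weights define a scheme with $b=1$, $W=W_0$ and $L=O(m)$. Writing $M$ in the advice string gives another, with $b=n$, $W=W_0$ and $L=0$. So, for fixed resolution $W\ge W_0$ and large $D$, the order $m$ in Corollary 9(i) is sharp in both the sensitivity and the budget.

## 5 Conclusions

On these random instances, with large constant row sums, the choice of normalization decides whether ISUD removes almost all of the initial cost or almost none of it. Good weights with only two values exist. However, a plain rule of bounded resolution that finds good weights must have sensitivity of order $m$. For bounded integer weights, this means that resampling a single cost changes, on average, a constant fraction of the weights in some state. Unlimited preprocessing of the matrix does not remove this requirement.

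The results have three limits. First, they concern sparse random matrices, in which all exchanges between partitions are large. The successful directions reported in [1] have only a few entering columns, so those experiments lie outside this setting. Second, the constants are large, and the resolution may grow only as a small power of $m$. Third, feedback from the linear program is covered only through the current partition and the advice. Updates that read an entire fractional direction of linear support, including the branching rule of [1] applied to such a direction, can exceed the budget. Whether they overcome the obstruction remains open.
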